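# UNIVERSAL COMPRESSIVE SENSING AT THE INFORMATION DIMENSION BY CAUSAL RANDOM CONVOLUTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that when a signal is modulated by random signs, convolved causally with a random pulse, and subsampled, optimal recovery is no harder than denoising. The signal may be any bounded time-invariant function of white noise or, if an interleaver is added, any bounded stationary ergodic sequence. At every sampling rate and noise level, its posterior mean can be computed to any fixed mean-square accuracy with $O(n\log^2 n)$ operations and a number of denoising passes that depends neither on the signal nor on its length $n$. The decoder need not be told the distribution of the signal. The error vanishes with the noise as soon as the sampling rate exceeds the information dimension rate, and no linear system is stable below that rate. In particular, a signal with $S\propto n$ degrees of freedom is recovered in mean square from $(1+\epsilon)S$ samples.

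## 1. Introduction

Compressive sensing aims to acquire a signal at a cost set by its number of degrees of freedom. We observe

$$y=\Phi x+\sigma w,\qquad \lambda:=\sigma^{-2},\tag{1.1}$$

where $x\in\mathbb R^n$ and $w$ is standard Gaussian. Romberg [27] asked that $\Phi$ be universal, fast and physically realizable, and showed that subsampled circular convolution with a random pulse is all three. It recovers a signal with $S$ randomly signed coefficients in any fixed basis from on the order of $S\log n+\log^3n$ samples.

Two gaps separate that result from the aim. The number of samples is much larger than $S$, and sparsity in a basis is only one way of having few degrees of freedom. We close both gaps for stationary signals.

Throughout, $x=(x_0,\dots,x_{n-1})$ is a segment of a stationary sequence with mean zero, variance one and $|x_j|\le K$. We count its degrees of freedom by how well it can be denoised. Let $X=(x_{-r},\dots,x_r)$, and suppose we see $b=gX+\sqrt g\,Z$ with $Z$ standard Gaussian. The best estimate of $x_0$ is

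$$\eta(b;g)=\frac{\mathbb E\,x_0\,e^{\langle b,X\rangle-g\|X\|^2/2}}{\mathbb E\,e^{\langle b,X\rangle-g\|X\|^2/2}}.\tag{1.2}$$

Its mean-square error $m_r(g)$ decreases to a limit $m(g)$ as $r\to\infty$. Put $J(g)=\int_0^g m$, which is twice the mutual information rate of this channel, and define

$$\underline d=\liminf_{g\to\infty}\frac{J(g)}{\log g},\qquad \overline d=\limsup_{g\to\infty}\frac{J(g)}{\log g},\qquad \overline D=\limsup_{g\to\infty}g\,m(g).$$

The first two are the Gaussian-channel form of the *information dimension rate* [7]. The third is the upper MMSE dimension, and $\underline d\le\overline d\le\overline D\le1$.

The system studied here reaches this dimension while meeting Romberg's three requirements.

**Universality.** The sensor does not depend on the signal model, and the decoder can learn the model from the measurements.

**Numerical structure.** The decoder uses only FFTs and the denoiser (1.2).

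**Physical realizability.** The basic sensor consists of a chipping sequence, one causal time-invariant filter and a slow sampler.

The rest of this section defines the system and states the results. Section 2 gives examples. Section 3 contains the proofs, which use the standard facts collected in the appendix.

### 1.1. Causal random convolution

Let $\sqrt n\,h_0,\dots,\sqrt n\,h_{n-1}$ be independent, and either all standard Gaussian or all uniform on $\pm1$. Set $H_{kj}=h_{k-j}$ for $k\ge j$ and $H_{kj}=0$ for $k<j$.

The convolution does not wrap around, and this matters. Early outputs involve only early inputs. Once those inputs are known, what remains is a smaller copy of the same problem, so recovery can advance through the signal.

### 1.2. Modulation and subsampling

We keep the outputs in a set $\Omega\subset\{0,\dots,n-1\}$ of density $\delta\in(0,1]$. Either each index is kept independently with probability $\delta$, or $\Omega$ follows a fixed periodic pattern, such as uniform sampling. Let $R_\Omega$ be the diagonal projection onto $\Omega$, and let $\Theta=\operatorname{diag}(\theta_j)$ hold independent random signs. Then

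$$\Phi=R_\Omega H\Pi\Theta,\tag{1.3}$$

where $\Pi$ is a permutation matrix. The entries of $y$ outside $\Omega$ are pure noise and are never used. All the random ingredients are independent. We treat two models.

**(I)** $\Pi=I$, and $x_j=f((\xi_{j+l})_{l\in\mathbb Z})$ for an i.i.d. sequence $\xi$ and an arbitrary bounded measurable $f$.

**(II)** The signal is any ergodic sequence. The *interleaver* $\Pi$ permutes consecutive segments of length $\ell_n$ independently and uniformly within themselves, where $\ell_n\to\infty$ and $\ell_n=o(n)$.

### 1.3. The decoder

For a function $f$ on $[0,1]$, write $D_f=\operatorname{diag}(f(j/n))$. A *profile* is a continuous nondecreasing function $v:[0,1]\to(0,1]$. Let $A=R_\Omega H$ and $G=A^TA$. Lemma 3.3 shows that there is a deterministic continuous nonincreasing function $\Gamma_\lambda[v]$ such that

$$\big[(D_v^{-1}+\lambda G)^{-1}\big]_{jj}\ \longrightarrow\ \frac1{1/v(t)+\Gamma_\lambda[v](t)}\qquad\text{in probability as } j/n\to t .$$

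Starting from $\gamma_0=0$, define

$$v_k=\Big(\frac1{m_r(\gamma_k)}-\gamma_k\Big)^{-1},\qquad \gamma_{k+1}=\Gamma_\lambda[v_k].\tag{1.4}$$

Write $b_{[j]}=(b_{j-r},\dots,b_{j+r})$, padded with zeros at the ends. Starting from $b^0=0$, the decoder alternates a denoising step

$$\hat x^k_j=\eta(b^k_{[j]};g),\qquad u^k_j=\frac{\hat x^k_j-m_r(g)\,b^k_j}{1-g\,m_r(g)},\qquad g=\gamma_k(j/n),\tag{1.5}$$

with a linear step, in which $V=D_{v_k}$:

$$\check x^k=(V^{-1}+\lambda\Phi^T\Phi)^{-1}(V^{-1}u^k+\lambda\Phi^Ty),\qquad b^{k+1}=(V^{-1}+D_{\gamma_{k+1}})\check x^k-V^{-1}u^k.\tag{1.6}$$

This is orthogonal, or vector, approximate message passing [17, 25] with time-dependent variances.

The matrix $H$ is a corner of a circulant with subgaussian eigenvalues, so $\|H\|^2=O(\log n)$ with probability tending to one. Hence $O(\log n)$ conjugate gradient steps solve (1.6) to relative error $e^{-c\sqrt{\log n}}$, which has no effect on the limiting error of $\hat x^k$. One iteration therefore costs $O(n\log^2n)$ operations and one pass of the denoiser. The functions in (1.4) do not depend on $n$, and the proof of Lemma 3.3 computes them to any accuracy.

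### 1.4. Main results

Our first result says that this iteration computes the optimal estimate.

**Theorem 1.1.** *Fix the sampling scheme, $\sigma>0$ and $\epsilon>0$. There is an integer $k$, depending on nothing else, such that for every signal in model (I) or (II) and every sufficiently large $r$,*

$$\limsup_{n\to\infty}\frac1n\,\mathbb E\big\|\hat x^k-\mathbb E[x\mid y,\Phi]\big\|^2\le\epsilon .$$

*Moreover, the Bayes risk $n^{-1}\mathbb E\|x-\mathbb E[x\mid y,\Phi]\|^2$ converges to $\lim_{r}\lim_{k}\int_0^1m_r(\gamma_k(t))\,dt$.*

The second result removes the knowledge of the signal model.

**Theorem 1.2.** *For every $r$ and $k$ there is a decoder that knows only $y,\Phi,\sigma,K$ and the sampling scheme, uses $O(n\log^2n)$ operations, and returns $x^\sharp$ with $n^{-1}\mathbb E\|x^\sharp-\hat x^k\|^2\to0$ for every signal in model (I) or (II).*

### 1.5. Stability

We now ask how small the optimal error is. For $0<t\le1$, let

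$$\mathcal R_t(\sigma)=\limsup_{n\to\infty}\frac1n\sum_{j<tn}\mathbb E\big(x_j-\mathbb E[x_j\mid y,\Phi]\big)^2 .$$

The decoders above come arbitrarily close to this error.

**Theorem 1.3.** *In either model, the following hold as $\sigma\to0$.*

*(a) If $\delta>\underline d$, then $\mathcal R_1(\sigma)\to0$.*

*(b) If $\delta>\underline d=\overline d$, then $\mathcal R_t(\sigma)\le\sigma^{2-o(1)}$ for every $t<1$.*

*(c) If $\delta>\overline D$, then $\mathcal R_t(\sigma)=O(\sigma^2)$ for every $t<1$.*

Part (a) covers noiseless data, since the decoder can add its own noise. The restriction $t<1$ means that the sampler runs slightly past the stretch of signal we want. The threshold in (b) cannot be lowered by any design.

**Theorem 1.4.** *Let $\Phi$ be any random matrix, independent of $x$, with at most $\delta n$ rows and $\mathbb E\|\Phi x\|^2=O(n)$. If $\delta<t\,\underline d$, then $\mathcal R_t(\sigma)\ge\sigma^{2-c}$ for some $c>0$ and all small $\sigma$.*

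These results are asymptotic, and they concern mean-square error rather than exact recovery. The window $r$ depends on the signal and on the accuracy, and for a general model the cost of evaluating $\eta$ can grow very quickly with $r$.

### 1.6. Relationship to previous research

Random filters were proposed in [31], and the chipping sequence comes from the random demodulator [30]. After [27], recovery bounds for random convolution were improved in [14, 19]. Recently, [3] showed that $\ell_1$ minimization with random unitary convolution has the Gaussian threshold on random supports. All of these concern sparse signals, and the $\ell_1$ threshold lies strictly above $S$.

The information dimension was identified as the fundamental limit for independent entries in [33]. For mixing processes and Gaussian matrices, [11] reaches it with a universal decoder that performs an exhaustive search, and [10] proves a converse. Message passing with general or learned denoisers is developed in [18, 20]. With i.i.d. matrices, however, such iterations can stall well above the limit [15].

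The closest work is on *spatial coupling* [15, 16]. Donoho, Javanmard and Montanari [5] proved analogues of Theorem 1.3(a),(c) for band matrices with independent Gaussian entries, with the dimension of a known one-coordinate marginal as the threshold. Extensions include generalized linear models [23] and orthogonally invariant blocks [29]. Coupled Gabor and Fourier designs were studied empirically in [1, 13].

The idea of a travelling recovery front comes from that literature. Here the front is produced by a single filter with no coupling parameters. The signal may have arbitrary unknown dependence, and its dimension rate can be far below the dimension of its marginal.

Our proofs borrow three further ideas. The graph expansions follow [6, 32] and especially [8], which shows that for delocalized matrices only the cactus graphs survive among bridgeless graphs. Lemma 3.5 is a block version of that fact. Lemma 3.8 adapts the sliding method of [2]. The passage from an algorithm to a lower bound is an area argument, as in [4].

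## 2. Applications

### 2.1. Signals with few innovations

Suppose that there are at most $C^n$ patterns, and that given its pattern $x$ lies in an affine subspace of expected dimension at most $(\rho+o(1))n$. Revealing the pattern costs $O(n)$ nats, so $J(g)\le\rho\log(1+g/\rho)+O(1)$. By Theorem 1.3(a), every rate $\delta>\rho$ suffices.

Examples include sparse signals with clustered supports, streams of overlapping finite pulses, and piecewise constant signals. In the last two cases the marginal of $x_0$ can have dimension one, so a decoder based on the marginal gains nothing.

If $x_0$ takes one fixed value with probability $1-\rho$, then $\overline D\le\rho$. To see this, threshold each noisy entry at $T$ standard deviations from that value, and let $g$ and then $T$ tend to infinity. The error for such signals is therefore $O(\sigma^2)$.

### 2.2. Multiband signals

If $x$ has spectral density $s$, the Wiener filter gives $m(g)\le\int_0^1 s/(1+gs)$. Hence $\overline D\le|\{s>0\}|$. The same sensor and decoder recover $x$ stably at any rate above its occupied bandwidth, without being told where the bands lie.

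## 3. Theory

Constants never depend on $n$. For random sequences, $a_j\simeq a_j'$ means $n^{-1}\sum_j\mathbb E|a_j-a_j'|\to0$. For random vectors, $u\approx u'$ means $n^{-1}\mathbb E\|u-u'\|^2\to0$.

There are three steps. Sections 3.1 and 3.2 describe the matrices in the linear step. Section 3.3 shows that (1.4) tracks the decoder. Section 3.4 shows that (1.4) cannot stall, and deduces optimality.

### 3.1. Coherence bounds

A *word* is a product $W=D_0GD_1\cdots GD_q$, where $q$ is fixed and the $D_a$ are deterministic diagonal matrices with entries in $[-1,1]$. Its entries are

$$W_{ij}=\sum_{s,s'}\ \prod_{a=1}^q h_{s_a}h_{s_a'}1_\Omega(k_a)\prod_{a=0}^qD_a(j_a),\qquad j_0=i,\quad k_a=j_{a-1}+s_a,\quad j_a=k_a-s_a'.\tag{3.1}$$

The sum is over $s,s'\in\{0,\dots,n-1\}^q$ with $j_q=j$, and $D_a$ vanishes outside the index range.

Every monomial in $h$ has nonnegative mean, so $|\mathbb EW_{ii}|\le\mathbb E(\sum_sh_s)^{2q}\le(2q-1)!!$. Summing the exponential series gives, for any such diagonal $D$,

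$$\mathbb E\,(e^{DGD/4})_{ii}\le\sqrt2.\tag{3.2}$$

**Lemma 3.1.** *With $C$ depending only on $q$, we have $\mathbb EW_{ij}^4\le Cn^{-2}$ for $i\ne j$, and $\mathbb E(W_{ii}-\overline W_i)^2\le C/n$. Here*

$$\overline W_i=n^{-q}\sum_{\pi}\sum_s\mathbb P(k_1,\dots,k_q\in\Omega)\prod_{a}D_a(j_a),$$

*where $\pi$ runs over the permutations of $\{1,\dots,q\}$ and $s'_a=s_{\pi(a)}$.*

*Proof.* Let $W'_{ij}$ collect the terms of (3.1) in which $s'$ is not a rearrangement of $s$. For $i\ne j$ these are all the terms.

Condition on $\Omega$. A term of $(W'_{ij})^2$ has nonzero mean only if its $4q$ lags can be grouped into equal pairs, and its mean is then $O(n^{-2q})$. Each grouping leaves $2q$ free lags. The constraint $\sum_a(s_a-s_a')=j-i$ on the first factor is a nontrivial linear equation in these, unless each $s_a$ of that factor is paired with one of its own $s_b'$. That case has been excluded. Thus $\mathbb E[(W'_{ij})^2\mid\Omega]\le C/n$, and (A.2) gives the fourth moment.

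In $W_{ii}-W'_{ii}$, the tuples $s$ with a repeated entry contribute $O(1/n)$ in $L^2$. The others give $O(n^q)$ terms of size $O(n^{-q})$, with total mean $\overline W_i+O(1/n)$. Two such terms are independent unless they share a lag or a location $k_a$. The coefficients of the lags in $k_a$ sum to one, so this happens for a fraction $O(1/n)$ of the pairs. The variance is therefore $O(1/n)$. □

Let $\|M\|_{(p)}=\limsup_n(n^{-1}\mathbb E\operatorname{tr}|M|^p)^{1/p}$. Let $\mathcal A$ be the class of sequences of matrices that depend only on $(h,\Omega)$, have operator norm bounded by a constant, and can be approximated in each $\|\cdot\|_{(p)}$, $p<\infty$, by linear combinations of words.

**Lemma 3.2.** *The class $\mathcal A$ is closed under sums, products and transposes. In addition:*

*(i) Every $M\in\mathcal A$ satisfies $\max_{j\ne i}|M_{ij}|\simeq0$ and $M_{ii}\simeq\mathbb EM_{ii}$.*

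*(ii) A bounded diagonal matrix $D=D(h,\Omega)$ with $D_{ii}\simeq\mathbb ED_{ii}$ belongs to $\mathcal A$.*

*(iii) For a profile $v$ and $\Sigma=(D_v^{-1}+\lambda G)^{-1}$, the matrices $\Sigma$, $\Sigma G^{1/2}$ and $G^{1/2}\Sigma G^{1/2}$ belong to $\mathcal A$.*

*Proof.* By (3.2) and Hölder's inequality, words have finite norms $\|\cdot\|_{(p)}$. The closure properties follow from Hölder's inequality again.

For a word, Lemma 3.1 gives $\mathbb E\max_{j\neq i}|W_{ij}|\le Cn^{-1/4}$ and concentration of the diagonal. Both assertions of (i) pass to limits in $\|\cdot\|_{(2)}$. Part (ii) is immediate.

By (A.1) and (3.2), $R=(I+G)^{-1}$ belongs to $\mathcal A$. By the Weierstrass theorem, $\mathcal A$ contains all continuous functions of its symmetric elements. Now

$$\Sigma=R^{1/2}\big[R^{1/2}D_v^{-1}R^{1/2}+\lambda(I-R)\big]^{-1}R^{1/2},\qquad R^{1/2}G^{1/2}=(I-R)^{1/2},$$

and the bracket is at least $\min(1,\lambda)I$. This proves (iii). □

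### 3.2. The linear step

Let $a_j$ be the columns of $A$, write $v_j=v(j/n)$, and put $g_j=1/\Sigma_{jj}-1/v_j$. The matrix inversion lemma gives $g_j=a_j^T(\lambda^{-1}I+\sum_{l\ne j}v_la_la_l^T)^{-1}a_j$. Equivalently,

$$\frac1{g_j}=\min\Big\{\lambda^{-1}\|u\|^2+\sum_{l\ne j}v_l\langle u,a_l\rangle^2\ :\ \langle u,a_j\rangle=1\Big\}.\tag{3.3}$$

**Lemma 3.3.** *There are deterministic functions $\Gamma_\lambda[v]$ such that $g_j-\Gamma_\lambda[v](j/n)\to0$ in probability, uniformly in $j$. They are nonincreasing, and they are equicontinuous over all profiles $v$ and all $\lambda$ in a bounded set. Furthermore:*

*(a) $\delta^2(1-t)^2/(3+\lambda^{-1})\le\Gamma_\lambda[v](t)\le\lambda(1-t)$.*

*(b) If $v\le\kappa v'$ and $\lambda'\le\kappa\lambda$, then $\Gamma_{\lambda'}[v']\le\kappa\,\Gamma_\lambda[v]$.*

*(c) If $\lambda'<\lambda$, then $\Gamma_\lambda[v]\ge\Gamma_{\lambda'}[v]+(1/\lambda'-1/\lambda)\,\Gamma_{\lambda'}[v]^2$.*

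*(d) For $0<\beta\le1$ and $0\le t\le 1$,*

$$\Gamma_\lambda[v](\beta t)\ge\Gamma_{\beta\lambda}[v(\beta\,\cdot)](t),\qquad \Gamma_\lambda[v](1-\beta+\beta t)\le\Gamma_{\beta\lambda}[v(1-\beta+\beta\,\cdot)](t).$$

*Proof.* Let $\tilde V$ be $D_v$ with its $j$th entry replaced by $1$, and let $B=\tilde V^{1/2}G\tilde V^{1/2}$. Since $g_j$ does not involve $v_j$, we have $(1+g_j)^{-1}=[(I+\lambda B)^{-1}]_{jj}$. By (A.1) and (3.2), this is within $\epsilon$ in $L^1$ of $f(B)_{jj}$, for a polynomial $f$ that depends only on $\lambda$ and $\epsilon$.

By Lemma 3.1, $(B^q)_{jj}$ is close to a Riemann sum. Uniformly in $t=j/n$, that sum approaches

$$\sum_\pi c_\pi\int_{[0,1]^q}\prod_a1\{k_a\le1\}\prod_{a:\ t_a\not\equiv t}v(t_a)\,ds,\qquad t_0=t,\quad k_a=t_{a-1}+s_a,\quad t_a=k_a-s_{\pi(a)},\tag{3.4}$$

where $v$ is extended by zero. For independent sampling, $c_\pi$ is $\delta$ raised to the number of distinct affine forms $k_a$. For periodic sampling, it is the average of $\prod_a1_\Omega(k_a)$ over the residues of the integer lags. This average does not depend on $j$, because lowering every lag by one lowers every $k_a$ by one.

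Each factor in (3.4) is a function with values in $[0,1]$ and total variation at most $2$, evaluated at $t$ plus a nonzero integer linear form in $s$. Such a form has density at most one. Hence (3.4) is Lipschitz in $t$, with a constant depending only on $q$.

We also have $g_j\le\lambda G_{jj}$ and $G_{jj}\to\delta(1-t)$. Letting $\epsilon\to0$ gives the limit, the upper bound in (a), and equicontinuity for fixed $\lambda$. Smaller values of $\lambda$ are covered by the identity $\Gamma_{\kappa\lambda}[v]=\kappa\Gamma_\lambda[\kappa v]$ for $\kappa\le1$.

The rest comes from (3.3). For the lower bound in (a), take $u=a_j/G_{jj}$ and use $(G^2)_{jj}\le3+o(1)$ in probability. Part (b) is monotonicity and homogeneity of the minimum. It implies that $\Gamma_\lambda[v]$ is continuous in $(\lambda,v)$ in the uniform norm. For (c), every feasible $u$ has $\|u\|^2\ge1/G_{jj}$, so $1/\Gamma_{\lambda'}\ge1/\Gamma_\lambda+1/\lambda'-1/\lambda$ for $t<1$.

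For (d), restricting $u$ to the first $\beta n$ rows raises the minimum, and dropping the terms with $l<(1-\beta)n$ lowers it. By causality, what remains in either case involves only a diagonal block of $H$. That block is $\sqrt\beta$ times a causal convolution of size $\beta n$. This proves (d) for rational $\beta$, with $n$ taken along suitable multiples, and continuity gives all $\beta$.

Finally, (d) and (b) give $\Gamma_\lambda[v](1-\beta+\beta t)\le\Gamma_\lambda[v](\beta t)$, so $\Gamma_\lambda[v]$ is nonincreasing. □

We will also need

$$\mathcal L_\lambda(v)=\lim_n n^{-1}\,\mathbb E\log\det(I+\lambda AD_vA^T).$$

The derivative of this log-determinant in $v_j$ is $g_j/(1+v_jg_j)$. Integrating in $\lambda$ and along segments of profiles, dominated convergence shows that the limit exists and that

$$\frac{\partial\mathcal L}{\partial v(t)}=\frac{\Gamma_\lambda[v](t)}{1+v(t)\Gamma_\lambda[v](t)},\qquad \frac{\partial\mathcal L}{\partial\lambda}=\frac1\lambda\int_0^1\frac{v\,\Gamma_\lambda[v]}{1+v\,\Gamma_\lambda[v]}.\tag{3.5}$$

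### 3.3. State evolution

For the optimality proof, we allow a side observation $b'=\mu x+\sqrt\mu\,\zeta$, with $\mu\ge0$ and $\zeta$ standard Gaussian. In (1.4) and (1.5), replace $m_r(\cdot)$ by $m_r(\cdot+\mu)$, and $\eta(b_{[j]};g)$ by $\eta(b_{[j]}+b'_{[j]};g+\mu)$. The recursion becomes

$$v_k=\mathcal V_\mu(\gamma_k),\qquad\gamma_{k+1}=\Gamma_\lambda[v_k],\qquad \frac1{\mathcal V_\mu(g)}=\frac1{m_r(g+\mu)}-g=\frac1{\mathcal V_0(g+\mu)}+\mu.\tag{3.6}$$

By (A.5), $m_r'\le-m_r^2$. Since $m_r>0$ and $m_r(0)=1$, the function $\mathcal V_\mu(g)$ lies in $(0,1]$ and is nonincreasing in both variables. Thus each $v_k$ is a profile.

**Proposition 3.4.** *For fixed $r,\lambda,\mu,k$ and $t$, as $n\to\infty$,*

$$\frac1n\sum_{j<tn}\mathbb E(\hat x_j^k-x_j)^2\to\int_0^tm_r(\gamma_k+\mu),\qquad \frac1n\mathbb E\|\Phi(\check x^k-x)\|^2\to\frac1\lambda\int_0^1\frac{v_k\gamma_{k+1}}{1+v_k\gamma_{k+1}}.$$

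We first replace the signal by independent blocks, and then expand the iterates in sums indexed by trees.

**Independent blocks.** Fix a large $L$. We cover all but $o(n)$ indices by disjoint intervals of length $L$, called blocks. We construct $\tilde x$ whose blocks are independent with the law of $(x_1,\dots,x_L)$, such that

$$\limsup_n n^{-1}\mathbb E\|x-\tilde x\|^2\le\rho_L^2,\qquad\rho_L\to0\ \text{ as }L\to\infty.\tag{3.7}$$

All approximating vectors are set to zero off the blocks.

In model (I), compute each block of $\tilde x$ from the original $\xi$ inside that block and a fresh copy of $\xi$ outside it. Martingale convergence gives (3.7).

In model (II), cut each interleaver segment into $L$ nearly equal parts, and fill the $q$th part with blocks starting at indices congruent to $q$ modulo $L$. Apply the mean ergodic theorem to the $L$-fold shift and average over $q$. The averaged limit is shift invariant, hence constant. So the empirical law of the blocks of $x$ in a segment converges in probability to the law of $(x_1,\dots,x_L)$.

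The same holds for independently drawn blocks $\tilde x$. There is therefore a permutation $\tau=\tau(x,\tilde x)$ of the blocks within segments such that $\tau x\approx\tilde x$. Relabel the coordinates by $\tau$, which gives (3.7). The new interleaver $\Pi\tau^{-1}$, signs and side noise have their original laws and are independent of $(x,\tilde x)$. Windows inside a block are preserved.

Now fix the new interleaver as an arbitrary sequence of permutations moving indices by $o(n)$, and absorb it into $A$. This only conjugates $\mathcal A$ by a permutation. Both relabelings change $D_f$, for continuous $f$, by $o(1)$ in norm. Hence Lemma 3.2 and the limit of $\Sigma_{jj}$ remain valid, and the two models can be treated together.

**The error recursion.** Write $M^\Theta=\Theta M\Theta$. By polar decomposition, $\Phi^Tw$ is $(G^{1/2})^\Theta$ applied to an independent standard Gaussian vector, which we again call $w$. Put $z^k=b^k-D_{\gamma_k}x$ and $e^k=u^k-x$. With $V=D_{v_k}$, $\Sigma=(V^{-1}+\lambda G)^{-1}$ and $E=V^{-1}+D_{\gamma_{k+1}}$, step (1.6) reads

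$$z^{k+1}=M^\Theta e^k+N^\Theta w,\qquad M=(E\Sigma-I)V^{-1},\quad N=\sqrt\lambda\,E\Sigma G^{1/2}.\tag{3.8}$$

Here $M,N\in\mathcal A$, and $MVM^T+NN^T=E\Sigma E-E\Sigma V^{-1}-V^{-1}\Sigma E+V^{-1}$. Since $\Sigma_{jj}\simeq1/E_{jj}$,

$$M_{jj}\simeq0,\qquad (MVM^T+NN^T)_{jj}\simeq\gamma_{k+1}(j/n).\tag{3.9}$$

Away from the ends, and up to a uniform $o(1)$, step (1.5) reads $e^k_j=f_k(j/n,x_{[j]},\zeta_{[j]},z^k_{[j]})$. With $g=\gamma_k(t)$ and $\bar m=m_r(g+\mu)$, this function is

$$f_k(t,X,\zeta,z)=\frac{\eta\big((g+\mu)X+\sqrt\mu\,\zeta+z;\ g+\mu\big)-X_0-\bar m z_0}{1-g\bar m}.$$

It is Lipschitz in $(X,z)$, and $|f_k|\le C(1+|z_0|)$. If $z\sim N(0,gI)$ is independent of $(X,\zeta)$, Gaussian integration by parts gives $\mathbb E[\eta z_0]=g\bar m$. Therefore

$$\mathbb E[f_kz_0]=0,\qquad\mathbb Ef_k^2=v_k(t).\tag{3.10}$$

**Diagrams.** Let $(i,a)$ denote the $a$th coordinate of block $i$, and put $M^{ac}(i,j)=M_{(i,a),(j,c)}$. A *diagram* is a connected rooted multigraph in which each edge carries a matrix from $\mathcal A$, and each end of an edge carries a label from $\{1,\dots,L\}$. Its value is

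$$\operatorname{val}(i)=\sum_\phi\ \prod_{\text{edges }uu'}M^{ac}(\phi(u),\phi(u')).\tag{3.11}$$

Here $M,a,c$ are the data of the edge, and $\phi$ runs over the injective maps from vertices to blocks that send the root to $i$.

A vertex is *even* if every label occurs at it an even number of times. Two distinct vertices are *triply joined* if three edge-disjoint paths connect them.

**Lemma 3.5.** *The value of a bridgeless diagram is bounded by a constant. Suppose also that all its non-root vertices are even. If the root is not even, or if some pair is triply joined, then $\operatorname{val}(i)\simeq0$.*

*Proof.* Boundedness is (A.3).

Suppose first that some edge $uu'$ is either a loop with different labels, or a non-loop whose removal leaves the diagram bridgeless. This edge contributes an off-diagonal entry of its matrix $M$. Write $\sum_i|\operatorname{val}(i)|$ as a sum over all injective $\phi$, by attaching the signs of $\operatorname{val}(i)$ to the root as a diagonal loop. Once $\phi(u)=j$ is fixed, the edge becomes a diagonal loop at $u'$ of norm at most $\max_{q\ne(j,a)}|M_{(j,a),q}|$. Then (A.3), rooted at $u$, and Lemma 3.2(i) give $\operatorname{val}(i)\simeq0$.

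In general we induct on the number of vertices. A loop with equal labels is a diagonal factor, which Lemma 3.2 lets us absorb into an adjacent edge. We may thus assume that there are no loops and no removable edges. The hypothesis then forces at least two vertices.

The last ear of an ear decomposition starting at the root has an interior vertex $u$. It is not the root, and it has degree two, so both its labels equal some $c$. Summing over all values of $\phi(u)$ merges its two edges into one with matrix $MI_cM'$, where $I_c$ projects onto the coordinates labelled $c$. From this we subtract the terms in which $\phi(u)$ equals the image of another vertex. These are the values of diagrams with $u$ identified with that vertex. All the resulting diagrams have fewer vertices and satisfy the hypotheses. □

**Trees.** Let $\omega_i$ be the restriction of $(\tilde x,\zeta,w)$ to block $i$. Let $\mathbb E_*$ average over the $\omega$'s and the signs, with $A$ fixed. Let $\mathbb E_i$ do the same while also fixing the variables and signs of block $i$.

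A *tree* $T$ is a diagram without cycles, together with a polynomial $\chi_u(\omega)$ at every non-root vertex. We require $\mathbb E\chi_u=0$ whenever $u$ has exactly one child and its two labels agree. Define $Z_T(i)$ as in (3.11), with $M^\Theta$ in place of $M$ and with the extra factor $\prod_u\chi_u(\omega_{\phi(u)})$. Counting its signs, *every non-root vertex with at most one child contributes a factor of mean zero.*

A *branch* is a tree whose root has one child. Every tree is obtained by joining its branches at the root.

**Lemma 3.6.** *For trees $T_1,\dots,T_q$, the quantity $\mathbb E_i\prod_lZ_{T_l}(i)$ is bounded by a constant, and*

$$\mathbb E_i\prod_lZ_{T_l}(i)\ \simeq\ \sum\ \prod_{\{B,B'\}}\mathbb E_*[Z_B(i)Z_{B'}(i)].$$

*The sum is over the perfect matchings of all the branches in which matched branches come from different trees. Branches with different root labels have $\mathbb E_*[Z_BZ_{B'}]=0$.*

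*Proof.* Expand the product and group its terms by the *gluing*, which records the vertices that have the same image. Only vertices from different trees can be glued. Up to the signs at the root, each gluing contributes a constant times the value of the glued diagram.

The constant vanishes unless all non-root vertices of the glued diagram are even and every non-root tree vertex with at most one child is glued to another vertex. In that case the diagram is bridgeless: below any edge lies a leaf, and from that leaf another tree leads back to the root. This proves boundedness, and by Lemma 3.5 we may discard gluings with a triply joined pair.

Consider a remaining gluing. Its last ear must be a cycle, since otherwise the two ends of the ear would be triply joined. An interior vertex of this cycle has degree two, so it consists of two leaves. Two such vertices cannot be adjacent, because every edge has a parent at one end. The cycle therefore has length two, and consists of two glued leaves whose parents are also glued.

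Deleting these leaves preserves the condition on vertices with at most one child. By induction, all non-root vertices are glued in pairs, and glued vertices have glued parents. So each branch is glued to exactly one other branch.

It remains to factor over the matched pairs. Doing so drops the requirement that different pairs use disjoint blocks. In each added term, two bridgeless diagrams share the root and a second vertex. These two vertices are triply joined, so the term is negligible.

Finally, $\mathbb E_i[Z_BZ_{B'}]=\mathbb E_*[Z_BZ_{B'}]$ if the root labels agree. Otherwise the first is negligible by Lemma 3.5, and the second is zero because of the root signs. □

A *Gaussian field* is a vector whose coordinate $(i,a)$ is a fixed finite sum of terms $Z_B(i)$, where $B$ is a branch with root label $a$. An *error field* is a vector whose coordinate $(i,a)$ is a fixed finite sum of terms

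$$D_{(i,a),(i,a)}\,\chi(\omega_i)\,Z_T(i).$$

Here $D\in\mathcal A$ is diagonal, $\chi$ is a polynomial, and $\mathbb E\chi=0$ if $T$ is a branch with root label $a$. The tree may be a single vertex, so $w$ and $\tilde x$, restricted to the blocks, are error fields.

**Lemma 3.7.** *Let $e,e'$ be error fields and $M,M'\in\mathcal A$. Then $M^\Theta e\approx\operatorname{diag}(M)e+z$ for a Gaussian field $z$, and*

$$\mathbb E_*\big[(M^\Theta e)_p(M'^\Theta e')_p\big]\simeq\sum_qM_{pq}M'_{pq}\,\mathbb E_*[e_qe'_q].\tag{3.12}$$

*Proof.* By linearity, and after absorbing $D$ into $M$, let $e$ have the single term $e_{(j,c)}=\chi(\omega_j)Z_T(j)$. Treat $e'$ likewise, with label $c'$. Let $p=(i,a)$. By Lemma 3.2(i), block $i$ contributes $M_{pp}e_p$ to $(M^\Theta e)_p$, up to a negligible error.

Form a branch $B$ by placing $\chi$ at the root $u$ of $T$ and attaching $u$ to a new root through $M^{ac}$. The other blocks contribute $Z_B(i)$, plus terms in which some vertex $u'\ne u$ of $T$ is sent to $i$.

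For fixed $u'$, square the sum of the latter terms and expand in gluings. A gluing with a nonzero constant is even away from the root. It is bridgeless, since each leaf is either $u'$ or glued to the other copy.

Moreover, $u$ is triply joined to the root. One path is the new edge, and a second runs down to $u'$. If $u$ is glued, the third runs through the other copy. If it is not, then $u$ has at least two children, and the third runs down a different child to a leaf and returns through the other copy. By Lemma 3.5 these terms are negligible, which proves the first claim.

For (3.12), the cross term $\mathbb E_*[e_pZ_{B'}(i)]$ is negligible by Lemma 3.6 and the condition on $\chi$. In $\mathbb E_*[Z_BZ_{B'}]$, only gluings that identify the two top vertices matter. Their sum differs from

$$\sum_{j\ne i}M^{ac}(i,j)\,M'^{ac'}(i,j)\ \mathbb E_*\big[\theta_{(j,c)}\theta_{(j,c')}\,e_{(j,c)}e'_{(j,c')}\big]$$

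only by terms in which a lower vertex is sent to $i$. In those terms the root and the top vertex are triply joined.

If $c\ne c'$, the last expectation is negligible, because the right side in Lemma 3.6 does not depend on the signs of the root block. It stays negligible after summation, since $\sum_i|M^{ac}(i,j)M'^{ac'}(i,j)|\le C$. If $c=c'$, we obtain (3.12). □

*Proof of Proposition 3.4.* Fix $\epsilon>0$. We first construct a polynomial $\tilde f_k$ in $(X,\zeta,z)$, with coefficients continuous in $t$, such that for every $t$ and for $z\sim N(0,\gamma_k(t)I)$,

$$\mathbb E(f_k-\tilde f_k)^2\le\epsilon^2,\qquad\mathbb E\,\partial_{z_0}\tilde f_k=0,\qquad\mathbb E\tilde f_k^2=v_k(t).\tag{3.13}$$

Write $z=\sqrt{\gamma_k(t)}\,Z$. Expand $f_k$ in products of Hermite polynomials in $Z$ and orthonormal polynomials in $(X,\zeta)$, the first of which is $1$. The function $f_k$ is a continuous map from $[0,1]$ into $L^2$, so the expansion converges uniformly in $t$. By (3.10), the coefficient of $1\cdot Z_0$ is zero.

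Truncate the expansion. The terms involving $Z$ have total norm $O(\sqrt{\gamma_k(t)})$, so we can cut them off continuously where $\gamma_k$ is small. A rescaling then gives (3.13), because $v_k$ is bounded below.

We now build vectors $\tilde z^k=z'+Dw$, with $z'$ a Gaussian field and $D\in\mathcal A$ diagonal, such that $\mathbb E_*(\tilde z^k_p)^2\simeq\gamma_k(p/n)$. Start with $\tilde z^0=0$, and suppose that $\tilde z^k$ has been built.

Call $p$ *interior* if its window lies inside its block. Set $\tilde e_p=\tilde f_k(p/n,\tilde x_{[p]},\zeta_{[p]},\tilde z^k_{[p]})$ for interior $p$, and $\tilde e_p=\sqrt{v_k(p/n)}$ for the other coordinates of the blocks.

By Lemma 3.6 and (A.4), the coordinates of $z'$ in block $i$ have, up to $\simeq$, the moments of independent Gaussians with variances $c_p=\mathbb E_*z_p'^2$, independent of $\omega_i$. This has two consequences.

First, given $A$, the law of $(p/n,\tilde x_{[p]},\zeta_{[p]},\tilde z^k_{[p]})$ at a random interior $p$ converges in probability, with all its moments, to the law of

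$$\big(t,\ X,\ \zeta,\ \sqrt{\gamma_k(t)}\,Z\big),\qquad t\text{ uniform on }[0,1].\tag{3.14}$$

The same moment formulas, with (3.13) and integration by parts in $w_p$, give $\mathbb E_*\tilde e_p^2\simeq v_k(p/n)$ and $\mathbb E_*[\tilde e_pw_p]\simeq0$.

Second, $\tilde e$ is $\approx$ an error field. To see this, use the addition formula in (A.4) to split each Hermite polynomial of $z_p'+D_{pp}w_p$ into Hermite polynomials of $z'_p$ and of $w_p$. The variances match because $c_p+D_{pp}^2\simeq\gamma_k(p/n)$.

A product $\prod_p\mathrm{He}_{j_p}(z'_p;c_p)$ is $\approx$ the sum of $Z_T$ over all ways of joining $j_p$ branches, in order, from each $z'_p$. Indeed, Lemma 3.6 and (A.4) show that the second moment of the difference is negligible. A term in which $T$ is a single branch with the central label either contains a nonconstant Hermite polynomial of $w$, or comes from the coefficient of $z_0$ in $\tilde f_k$. In both cases its factor $\chi$ has mean zero, as required.

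Lemma 3.7 and (3.9) now show that $M^\Theta\tilde e+N^\Theta w\approx\tilde z^{k+1}$ for a vector $\tilde z^{k+1}$ of the required form and variance. This completes the construction.

Let $\Delta_k^2=\limsup_n n^{-1}\mathbb E\|z^k-\tilde z^k\|^2$. At interior coordinates, use the Lipschitz bound on $f_k$ together with (3.7), (3.13) and (3.14). At the others, use $|f_k|\le C(1+|z_0|)$. It follows that both the limiting root-mean-square distance from $e^k$ to $\tilde e$ and $\Delta_{k+1}$ are at most

$$C\big(\Delta_k+\rho_L+\sqrt{r/L}+\epsilon\big),$$

with $C$ independent of $L$ and $\epsilon$. Letting $L\to\infty$ and $\epsilon\to0$, the first limit in the proposition follows from (3.14).

For the second limit, note that

$$\|\Phi(\check x^k-x)\|=\big\|(G^{1/2}\Sigma V^{-1})^\Theta e^k+\sqrt\lambda\,(G^{1/2}\Sigma G^{1/2})^\Theta w\big\|.$$

By (3.12), its normalized mean square has the same limit as $n^{-1}\mathbb E\operatorname{tr}(G\Sigma)=(\lambda n)^{-1}\mathbb E\operatorname{tr}(I-V^{-1}\Sigma)$. Lemma 3.3 evaluates this limit. □

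### 3.4. Proof of Theorem 1.1

A *fixed point* at $(\lambda,\mu)$ is a continuous nonincreasing function $\gamma$ with $\gamma=\Gamma_\lambda[\mathcal V_\mu(\gamma)]$. The iterates (3.6) increase and are equicontinuous, so they converge uniformly to the smallest fixed point.

The next lemma is where causality pays off. It says that the unaided iteration catches up, apart from a small shift in time, with any fixed point that has a little side information. Put $\varphi_\beta(t)=1-\beta^2+\beta^2t$.

**Lemma 3.8.** *Given $\lambda>0$ and $\bar\beta<1$, there are $k$ and $\mu_0>0$, independent of the signal and of $r$, with the following property. If $\gamma_k$ is the iterate without side information, and $\gamma'$ is any fixed point at $(\lambda,\mu)$ with $\mu\le\mu_0$, then for $\beta=\bar\beta$*

$$\gamma_k(\beta t)\ge\gamma'(\varphi_\beta(t))+\mu\qquad\text{for all }t\in[0,1].\tag{3.15}$$

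*Proof.* Suppose that (3.15) holds for some $k$ and some $0<\beta\le\bar\beta$, and let $v'=\mathcal V_\mu(\gamma')$. By (3.6),

$$v_k(\beta t)\le\mathcal V_0\big(\gamma'(\varphi_\beta(t))+\mu\big)\le(1+\mu)\,v'(\varphi_\beta(t)).$$

Write $g=\gamma_{k+1}(\beta t)$ and $g'=\gamma'(\varphi_\beta(t))$. Parts (d), (b), (c) and again (d) of Lemma 3.3 give

$$(1+\mu)g\ \ge\ \Gamma_{\beta\lambda}[v'\circ\varphi_\beta](t)\ \ge\ g'+\frac{1-\bar\beta}{\lambda}\,g'^2 .$$

In the last step we compared $\beta\lambda$ with $\beta^2\lambda$, and used $\Gamma_{\beta^2\lambda}[v'\circ\varphi_\beta](t)\ge g'$.

By Lemma 3.3(a), $g_0\le g\le\lambda$, where $g_0=\delta^2(1-\bar\beta)^2/(3+\lambda^{-1})$. If $g'\le g_0/2$, then $g\ge g'+g_0/2$. Otherwise $g\ge g'+(1-\bar\beta)g_0^2/(4\lambda)-\mu\lambda$. So for suitable constants $0<\mu_0\le c\le g_0/4$,

$$\gamma_{k+1}(\beta t)\ge\gamma'(\varphi_\beta(t))+2c .$$

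This inequality also holds for $k=0$ and $\beta=0$, since $\gamma'(1)=0$.

By equicontinuity, it implies (3.15) at step $k+1$ with $\beta$ increased by any amount up to a fixed $\Delta>0$. None of $c,\mu_0,\Delta$ depends on the signal. We reach $\bar\beta$ in at most $\lceil1/\Delta\rceil$ steps. □

Since $m_r$ is nonincreasing and at most one, integrating (3.15) gives

$$\int_0^1m_r(\gamma_k)\le\int_0^1m_r(\gamma'+\mu)+(1-\bar\beta)+(\bar\beta^{-2}-1).\tag{3.16}$$

Taking $\mu=0$ and $\bar\beta\to1$ in (3.15) shows that the fixed point at $(\lambda,0)$ is unique. The proof applies equally with $m_r(\cdot+\mu)$ in place of $m_r$, so the fixed point $\gamma$ is unique at every $(\lambda,\mu)$. By equicontinuity, it is continuous in $(\lambda,\mu)$ in the uniform norm. It increases in each parameter, and $v=\mathcal V_\mu(\gamma)$ decreases.

Let $J_r(g)=\int_0^gm_r$. At the fixed point, define

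$$F(\lambda,\mu)=\int_0^1\big[J_r(\gamma+\mu)-\log(1+v\gamma)\big]\,dt+\mathcal L_\lambda(v).\tag{3.17}$$

By (3.5) and (3.6), the gradients of this expression in $\gamma$ and $v$ are continuous in the uniform norm and vanish at the fixed point. Along a fine partition of an interval of $\lambda$ or of $\mu$, the changes in $\gamma$ and $v$ therefore contribute $o(1)\sum(\|\Delta\gamma\|_1+\|\Delta v\|_1)$. This sum is bounded, by monotonicity. Hence

$$\partial_\mu F=P:=\int_0^1m_r(\gamma+\mu),\qquad\partial_\lambda F=Q:=\frac1\lambda\int_0^1\gamma\,m_r(\gamma+\mu),\qquad F(0^+,\mu)=J_r(\mu).$$

For $U>0$ we have $Q(\cdot,U)\le m_r(U)\le1/U$. Computing $F(\lambda,U)$ along the two sides of a rectangle gives

$$\int_0^\lambda Q(\cdot,0)+\int_0^UP(\lambda,\cdot)=F(\lambda,U)\le J_r(U)+\lambda/U.\tag{3.18}$$

Let $P_n$ and $Q_n$ be the smallest possible mean-square errors, divided by $n$, in estimating $x$ and $\Phi x$ from $(y,b',\Phi)$. Both are at most one. Proposition 3.4, with $k\to\infty$, gives $\limsup P_n\le P$ and $\limsup Q_n\le Q$. On the other hand, (A.5) gives

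$$\int_0^\lambda Q_n(\cdot,0)+\int_0^UP_n(\lambda,\cdot)=\frac2nI(x;y,b'\mid\Phi)\ge\frac2nI(x;b')\ge J(U),\tag{3.19}$$

where $b'$ has strength $U$.

Fix $0<\mu<U$. Subtract (3.19) from (3.18), and apply Fatou's lemma to all parts of the path except $\{\lambda\}\times[0,\mu]$. Since $P_n$ and $P$ are nonincreasing in the side information,

$$\liminf_nP_n(\lambda,0)\ge P(\lambda,\mu)-\frac{\lambda/U+J_r(U)-J(U)}{\mu}.\tag{3.20}$$

Choose $\bar\beta$ so that the last two terms of (3.16) sum to at most $\epsilon/2$, and take $k$ and $\mu=\mu_0$ from Lemma 3.8. Then choose $U$, and finally $r$, so large that the fraction in (3.20) is at most $\epsilon/2$. We obtain

$$\limsup_nP_n(\lambda,0)\le P(\lambda,0)\le\int_0^1m_r(\gamma_k)\le\liminf_nP_n(\lambda,0)+\epsilon .$$

The third quantity is the limiting error of $\hat x^k$. Its excess over the Bayes risk is its mean-square distance from the posterior mean. Since $\epsilon$ is arbitrary, the same chain identifies the limit of the Bayes risk. □

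### 3.5. Proof of Theorem 1.2

The decoder depends on the signal only through the law $\nu$ of $X$. The iterate $b^1$ does not depend on $\nu$ at all, since $u^0=0$ and $v_0=1$. We estimate $\nu$ from $b^1$.

We claim that the empirical law of $(j/n,b^1_{[j]})$ converges in probability to the law $\Lambda_\nu$ of $(t,\gamma_1(t)X+\sqrt{\gamma_1(t)}Z)$. As in Section 3.3, we may replace $b^1$ by

$$\tilde b=D_{\gamma_1}\tilde x+\Theta q,\qquad q=-M\Theta\tilde x+N\Theta w,$$

and keep only interior windows. Let $\psi$ be bounded with two bounded derivatives, and put $Y=n^{-1}\sum_p\psi(p/n,\tilde b_{[p]})$. The argument for (3.14) gives the limit of $\mathbb E_*Y$.

Resampling block $i$ changes $q$ by $M\alpha_i+N\alpha_i'$, with $\alpha_i,\alpha_i'$ supported on that block. It also changes $O(1)$ summands directly. So $Y$ changes by

$$\langle M^T\nabla_qY,\alpha_i\rangle+\langle N^T\nabla_qY,\alpha'_i\rangle+O\big((1+\|\alpha_i'\|^2)/n\big).$$

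Here $\|\nabla_qY\|^2\le C/n$, the $\alpha_i$ are bounded, and $\mathbb E\max_i\|\alpha_i'\|^2=O(\log n)$. The Efron–Stein inequality bounds the variance of $Y$ given $A$ by $O(n^{-1}\log n)$, which proves the claim.

The laws on $[-K,K]^{2r+1}$ whose central coordinate has mean zero and variance one form a compact set. On this set $\nu\mapsto\Lambda_\nu$ is continuous. It is also injective, because the Gaussian characteristic function has no zeros.

Fix a dense sequence of finitely supported candidate laws, and a sequence of bounded test functions that determines weak convergence. Let $\hat\nu$ be the best fit to the empirical law among the first few candidates, measured on the first few test functions with summable weights. If both lists grow with $n$, however slowly, then $\hat\nu\to\nu$ in probability.

Run the decoder with $\hat\nu$, computing (1.4) to an accuracy that tends to zero. With slow enough growth of the lists and of the accuracy, the total cost is $O(n\log^2n)$.

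The functions $\eta$ and $m_r$ are jointly continuous in $\nu$ and their arguments, and $\eta$ is bounded and Lipschitz in $b$ uniformly in $\nu$. By Lemma 3.3(b), the profiles converge uniformly. The operators in (1.6) then converge in norm. By induction, each iterate changes by $o(\sqrt n)$ in probability. The output is bounded, so it converges in mean square. □

### 3.6. Proof of Theorems 1.3 and 1.4

We need to know that a causal convolution wastes almost none of its samples.

**Lemma 3.9.** *For each $\delta'<\delta$ there is a constant $C$ such that, for all $\lambda$ and all profiles $v$,*

$$\mathcal L_\lambda(v)\ge\delta'\int_0^1\log(1+\lambda v)-C .$$

*Proof.* We first show that for each $\epsilon>0$ there is a $c\in(0,1)$ such that, for large $n$, the expected number of singular values of $H$ below $c$ is at most $\epsilon n$.

For $\alpha\ge1$, let $D=\operatorname{diag}(e^{-\alpha j/n})$. Then $T=\sqrt\alpha\,DHD^{-1}$ is a causal convolution with taps $\sqrt\alpha\,e^{-\alpha s/n}h_s$. If $T^\circ$ is the circulant with the same taps, then

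$$n^{-1}\mathbb E\|T^\circ-T\|_F^2\to\int_0^1\alpha s\,e^{-2\alpha s}\,ds\le\frac1{4\alpha}.$$

For large $n$, each eigenvalue of $T^\circ$ has a real or imaginary part of variance at least $1/5$. By the Berry–Esseen theorem, its modulus is below $2\tau$ with probability at most $C_0\tau+o(1)$, where $C_0$ is absolute.

By Weyl's inequalities, the expected fraction of singular values of $T$ below $\tau$ is at most $C_0\tau+1/(4\alpha\tau^2)+o(1)$. Choose $\tau$ small and then $\alpha$ large. The singular values of $H$ are at least $\alpha^{-1/2}e^{-\alpha}$ times those of $T$, which gives the claim. By interlacing, $A$ has on average at least $(\delta-\epsilon-o(1))n$ singular values of size at least $c$.

Now fix $0<\rho<1$, and cut $[0,1)$ into the intervals $I_q=[1-\rho^q,1-\rho^{q+1})$, of lengths $l_q$. For a block triangular $A$, the quantity $\log\det(I+\lambda AD_vA^T)$ is at least the sum of the same quantities over the diagonal blocks. This is the chain rule for Gaussian mutual information: given the earlier inputs, the outputs of one block involve only the inputs of that block.

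The block for $I_q$ is $\sqrt{l_q}$ times a system of size $l_qn$. For $q\ge1$ it therefore contributes at least

$$(\delta-\epsilon)\,l_q\log\big(1+c^2l_q\lambda v(1-\rho^q)\big)\ \ge\ (\delta-\epsilon)\Big[\rho\int_{I_{q-1}}\log(1+\lambda v)+l_q\log(c^2l_q)\Big].$$

The series $\sum_ql_q\log(c^2l_q)$ converges. Sum over $q$, with $\epsilon$ and $\rho$ chosen so that $(\delta-\epsilon)\rho\ge\delta'$. □

*Proof of Theorem 1.3.* Let $\lambda\ge1$, and choose $r$ so that $J_r(\lambda)\le J(\lambda)+1$. Let $(\gamma,v)$ be the fixed point at $\mu=0$. Proposition 3.4 gives $\mathcal R_t\le\int_0^tm_r(\gamma)\le\int_0^tv$.

Since $P(\lambda,\mu)\ge m_r(\lambda+\mu)$, (3.18) gives

$$F(\lambda,0)\le J_r(U)+\lambda/U-J_r(U+\lambda)+J_r(\lambda).$$

Letting $U\to\infty$, we find $F(\lambda,0)\le J(\lambda)+1$.

For a lower bound on $F$, put $u(t)=\min(\lambda,1/v(t))\in[1,\lambda]$. The derivative of $g\mapsto J_r(g)-\log(1+v(t)g)$ has the sign of $\mathcal V_0(g)-v(t)$, so this function is largest at $g=\gamma(t)$. The integrand in (3.17) is therefore at least $J(u(t))-\log2$. Also $\log(1+\lambda v)\ge\log(\lambda/u)$. Lemma 3.9 now gives

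$$\int_0^1\big[\kappa(\lambda)-\kappa(u(t))\big]\,dt\le C,\qquad\kappa(g):=\delta'\log g-J(g),\tag{3.21}$$

with $C$ independent of $\lambda$. In each part below, take $\delta'$ strictly between the stated dimension and $\delta$.

(a) The function $\kappa$ is unbounded above. Choose $\lambda\to\infty$ along points where $\kappa(\lambda)=\max_{[1,\lambda]}\kappa$. At these points the integrand in (3.21) is nonnegative, and it is at least $\kappa(\lambda)-\log(1/\epsilon)$ wherever $v>\epsilon$. Hence $\int v\to0$ along this sequence. Since $\mathcal R_1$ is monotone in $\sigma$, it tends to zero.

(b) Uniformly in $1\le u\le\lambda$, we have $J(\lambda)-J(u)\le\overline d\log(\lambda/u)+o(\log\lambda)$. So (3.21) gives $\int\log(\lambda/u)=o(\log\lambda)$. The function $\log(\lambda/u(t))$ is nonnegative and nondecreasing, and therefore

$$\lambda v(t)\le\frac{\lambda}{u(t)}\le\exp\Big(\frac1{1-t}\int_0^1\log\frac\lambda u\Big).\tag{3.22}$$

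The right side is $\lambda^{o(1)}$.

(c) For $\overline D<D'<\delta'$, we have $J(\lambda)-J(u)\le D'\log(\lambda/u)+O(1)$. Now (3.21) gives $\int\log(\lambda/u)=O(1)$, so the right side of (3.22) is bounded. □

*Proof of Theorem 1.4.* Let $b'$ be an independent observation of the first $tn$ entries of $x$ at signal-to-noise ratio $\lambda$. Then $I(x;b')\le I(x;y\mid\Phi)+I(x;b'\mid y,\Phi)$. Bound the left side below by (A.5), and both terms on the right by the capacity of the Gaussian channel. This gives

$$tJ(\lambda)\le\delta\log(1+C\lambda)+t\log(1+\lambda\mathcal R_t/t).$$

If $\delta<t\,\underline d$, it follows that $\lambda\mathcal R_t$ grows at least like a positive power of $\lambda$. □

## Appendix A. Standard tools

**(A.1) Weighted approximation** [28]. If $f$ is bounded and continuous on $[0,\infty)$ and $c,\epsilon>0$, then some polynomial $q$ satisfies $|f(x)-q(x)|\le\epsilon e^{cx}$ for all $x\ge0$.

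**(A.2) Hypercontractivity** [22]. A polynomial $Y$ of degree $q$ in independent standard Gaussians, or in independent random signs, satisfies $\mathbb EY^4\le9^q(\mathbb EY^2)^2$.

**(A.3) Graph sums** [21]. Let a connected bridgeless multigraph, with loops allowed, carry an $N\times N$ matrix $M_e$ on each edge. Summing over all maps $\phi$ from its vertices to $\{1,\dots,N\}$,

$$\Big|\sum_\phi\prod_{e=uu'}M_e(\phi(u),\phi(u'))\Big|\le N\prod_e\|M_e\|.$$

If the image of one vertex is fixed, the factor $N$ can be dropped. To see this, apply the bound to $2q$ copies joined at that vertex and let $q\to\infty$. Identifying vertices creates no bridges, so inclusion–exclusion gives the same bounds for injective $\phi$, up to a constant depending on the graph.

Every such graph has an *ear decomposition* [26]. It can be built from any one vertex by successively attaching paths at both ends, or cycles at one vertex, and it is bridgeless at every stage.

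**(A.4) Wick's formula** [12]. The expectation of a product of Wick monomials in jointly Gaussian centered variables is a sum of products of covariances. The sum runs over the perfect matchings that pair no two factors of the same monomial. For independent variables, Wick monomials are products of the monic Hermite polynomials $\mathrm{He}_j(\cdot\,;c)$, where $c$ is the variance. These satisfy

$$\mathrm{He}_k(z+z';c+c')=\sum_j\binom kj\mathrm{He}_j(z;c)\,\mathrm{He}_{k-j}(z';c').$$

**(A.5) Gaussian channels** [9, 24]. Let $b=gX+\sqrt gZ$ for a bounded random vector $X$, and let $C=\operatorname{Cov}(X\mid b)$. Then

$$\nabla_b\,\mathbb E[X\mid b]=C,\qquad\frac{d}{dg}\,2I(X;b)=\mathbb E\operatorname{tr}C,\qquad\frac d{dg}\,\mathbb EC=-\mathbb E[C^2].$$

These identities also hold conditionally on any observation independent of $Z$.

## References

[1] J. Barbier, C. Schülke, and F. Krzakala, *Approximate message-passing with spatially coupled structured operators, with applications to compressed sensing and sparse superposition codes*, J. Stat. Mech. (2015).

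[2] H. Berestycki and L. Nirenberg, *On the method of moving planes and the sliding method*, Bol. Soc. Brasil. Mat., 22 (1991).

[3] Z. Chen, Y. Zhang, Y. Ji, Z. Dong, and W. Liu, *A projection criterion for Gaussian phase transitions in basis pursuit*, arXiv:2612.44452.

[4] Y. Deshpande, E. Abbe, and A. Montanari, *Asymptotic mutual information for the balanced binary stochastic block model*, Inf. Inference, 6 (2017).

[5] D. L. Donoho, A. Javanmard, and A. Montanari, *Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing*, IEEE Trans. Inform. Theory, 59 (2013).

[6] R. Dudeja, Y. M. Lu, and S. Sen, *Universality of approximate message passing with semirandom matrices*, Ann. Probab., 51 (2023).

[7] B. C. Geiger and T. Koch, *On the information dimension of stochastic processes*, IEEE Trans. Inform. Theory, 65 (2019).

[8] N. Gorini, C. Jones, D. Kunisky, and L. Pesenti, *Universality of first-order methods on random and deterministic matrices*, arXiv:2604.11729.

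[9] D. Guo, S. Shamai, and S. Verdú, *Mutual information and minimum mean-square error in Gaussian channels*, IEEE Trans. Inform. Theory, 51 (2005).

[10] Y. Gutman and A. Śpiewak, *Optimal compressed sensing for mixing stochastic processes*, arXiv:2507.23175.

[11] S. Jalali and H. V. Poor, *Universal compressed sensing for almost lossless recovery*, IEEE Trans. Inform. Theory, 63 (2017).

[12] S. Janson, *Gaussian Hilbert Spaces*, Cambridge University Press, 1997.

[13] A. Javanmard and A. Montanari, *Subsampling at information theoretically optimal rates*, in Proc. IEEE ISIT, 2012.

[14] F. Krahmer, S. Mendelson, and H. Rauhut, *Suprema of chaos processes and the restricted isometry property*, Comm. Pure Appl. Math., 67 (2014).

[15] F. Krzakala, M. Mézard, F. Sausset, Y. Sun, and L. Zdeborová, *Statistical-physics-based reconstruction in compressed sensing*, Phys. Rev. X, 2 (2012).

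[16] S. Kudekar and H. D. Pfister, *The effect of spatial coupling on compressive sensing*, in Proc. Allerton Conf., 2010.

[17] J. Ma and L. Ping, *Orthogonal AMP*, IEEE Access, 5 (2017).

[18] Y. Ma, J. Zhu, and D. Baron, *Approximate message passing algorithm with universal denoising and Gaussian mixture learning*, IEEE Trans. Signal Process., 64 (2016).

[19] S. Mendelson, H. Rauhut, and R. Ward, *Improved bounds for sparse recovery from subsampled random convolutions*, Ann. Appl. Probab., 28 (2018).

[20] C. A. Metzler, A. Maleki, and R. G. Baraniuk, *From denoising to compressed sensing*, IEEE Trans. Inform. Theory, 62 (2016).

[21] J. A. Mingo and R. Speicher, *Sharp bounds for sums associated to graphs of matrices*, J. Funct. Anal., 262 (2012).

[22] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.

[23] P. Pascual Cobo, K. Hsieh, and R. Venkataramanan, *Bayes-optimal estimation in generalized linear models via spatial coupling*, arXiv:2309.08404.

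[24] M. Payaró and D. P. Palomar, *Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels*, IEEE Trans. Inform. Theory, 55 (2009).

[25] S. Rangan, P. Schniter, and A. K. Fletcher, *Vector approximate message passing*, IEEE Trans. Inform. Theory, 65 (2019).

[26] H. E. Robbins, *A theorem on graphs, with an application to a problem of traffic control*, Amer. Math. Monthly, 46 (1939).

[27] J. Romberg, *Compressive sensing by random convolution*, SIAM J. Imaging Sci., 2 (2009).

[28] M. H. Stone, *The generalized Weierstrass approximation theorem*, Math. Mag., 21 (1948).

[29] K. Takeuchi, *Orthogonal approximate message-passing for spatially coupled linear models*, IEEE Trans. Inform. Theory, 70 (2024).

[30] J. A. Tropp, J. N. Laska, M. F. Duarte, J. K. Romberg, and R. G. Baraniuk, *Beyond Nyquist: efficient sampling of sparse bandlimited signals*, IEEE Trans. Inform. Theory, 56 (2010).

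[31] J. A. Tropp, M. B. Wakin, M. F. Duarte, D. Baron, and R. G. Baraniuk, *Random filters for compressive sampling and reconstruction*, in Proc. IEEE ICASSP, 2006.

[32] T. Wang, X. Zhong, and Z. Fan, *Universality of approximate message passing algorithms and tensor networks*, Ann. Appl. Probab., 34 (2024).

[33] Y. Wu and S. Verdú, *Rényi information dimension: fundamental limits of almost lossless analog compression*, IEEE Trans. Inform. Theory, 56 (2010).
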